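# Black-Box Inventory Control: Sharp Sample Complexity via Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $T$-period stochastic inventory problem, a policy whose cost is within a factor $1+\varepsilon$ of optimal can be learned from a number of demand samples that does not depend on the demand distributions. Levi, Roundy and Shmoys proved this without ordering capacities, and Cheung and Simchi-Levi proved it with capacities. Their algorithms draw $\tilde O(T^6/\varepsilon^2)$ and $\tilde O(T^7/\varepsilon^2)$ samples in total, and the optimal dependence on the horizon has remained open.

We first show that without capacities the minimax total is $\tilde\Theta(T/\varepsilon^2+T^2)$, for every $\varepsilon$ below an absolute constant. We then show that with capacities $\Omega(T^{3/2}/\varepsilon^2)$ samples are necessary and $\tilde O(T^{3/2}/\varepsilon^2+T^5)$ suffice, which determines the leading term. Both algorithms use their early samples to decide where to draw the later ones. This is essential, since any allocation fixed in advance requires $\Omega(T^2/\varepsilon^2)$ samples.

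## 1 Introduction

A basic question in learning theory is how the number of samples needed to learn a good policy grows with the planning horizon. For finite Markov decision processes with bounded rewards, the answer is known sharply. Much less is known when states and costs are unbounded and the natural guarantee is multiplicative.

The classical problem of this kind is inventory control. In each of $T$ periods a manager orders stock, observes a random demand, and pays for the surplus or the shortage. In the *black-box model* of Levi, Roundy and Shmoys [1], the learner may request independent samples of any period's demand. It must return a policy whose expected cost is at most $1+\varepsilon$ times the optimum. Demands are independent across periods and have finite means, but are otherwise arbitrary. They may be heavy-tailed, and their scales may differ by any factor.

For a single period, $\Theta(1/\varepsilon^2)$ samples are necessary and sufficient [1, 2]. For $T$ periods, the known bounds are $\tilde O(T^5/\varepsilon^2)$ samples *per period* without ordering capacities [1] and $\tilde O(T^6/\varepsilon^2)$ per period with them [2]; see the comparison in [3]. This leaves the following question.

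> *How many samples in total are needed to learn a $(1+\varepsilon)$-optimal inventory policy, and do capacities change the answer?*

This paper answers the question, treating the ratio of the cost coefficients as a constant. Our contributions are as follows.

- Without capacities, we give an algorithm that uses $\tilde O(T/\varepsilon^2+T^2)$ samples (Section 3). For small $\varepsilon$, the dynamic problem therefore costs no more than $T$ unrelated single-period problems, up to logarithms.

- We prove that both terms are necessary, and that capacities raise the lower bound to $\Omega(T^{3/2}/\varepsilon^2)$ (Section 4). We also check that no fixed allocation of samples attains either rate.

- With arbitrary capacities, we give an algorithm that uses $\tilde O(T^{3/2}/\varepsilon^2+T^5)$ samples (Section 5). This matches the lower bound when $\varepsilon\le T^{-7/4}$. We do not determine the best additive term in this case.

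### 1.1 Related work

**Relative-error guarantees.** The closest works are [1] and [2]. The first solves a modified "shadow" dynamic program, and the second analyzes sample average approximation. Both fix the number of samples of each period in advance. Levi, Perakis and Uichanco [4] sharpen the single-period bounds.

**Additive-error guarantees.** For bounded demands, Xie, Ma and Xin [3] show that $O(1/\varepsilon^2)$ trajectories suffice for additive error $\varepsilon$ per period. Qin, Simchi-Levi and Zhu [5] prove a lower bound that is cubic in $T$ for additive error in the total cost, allowing adaptive allocation. Han, Fan, Zhang and Zhou [6] obtain upper and lower bounds under censoring. Our $T/\varepsilon^2$ lower bound is the relative-error counterpart of these lower bounds. The additive upper bounds do not imply ours, because the optimal cost can be arbitrarily small compared with the range of the demands.

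**Techniques.** We take from [1] the idea of biasing base-stock levels upward to preserve convexity. Pathwise derivatives of base-stock costs go back to Glasserman and Tayur [7], and backward policy construction from rollouts appears in [8]. Our variance lemma is an analogue, for marginal costs, of the total variance argument in [9]. We also split an estimated value function into a fixed reference and a small remainder that is independent of the sample it is averaged over, as in the reference-advantage analyses of [10, 11, 12].

## 2 Preliminaries

**Inventory model.** There are $T\ge2$ periods, and the initial inventory $x_1$ is known. In period $t$ a policy orders $a_t\in[0,B_t]$ and reaches the level $y_t=x_t+a_t$. The demand $D_t$ then arrives, the inventory becomes $x_{t+1}=y_t-D_t$, and the policy pays $c_t(x_{t+1})$, where
$$c_t(x)=h_t\max\{x,0\}+b_t\max\{-x,0\},\qquad h_t,b_t\in[1,\kappa].$$
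The demands are independent and nonnegative, with unknown laws $P_t$ of finite mean. The problem is *uncapacitated* if every $B_t=\infty$. Orders may depend on all earlier demands. We write $J(\pi)$ for the expected total cost of a policy and $J^\star$ for its minimum.

**Value functions and base-stock policies.** Put $V_{T+1}=0$ and
$$U_t(y)=\mathbb E\,[c_t(y-D_t)+V_{t+1}(y-D_t)],\qquad V_t(x)=\min_{x\le y\le x+B_t}U_t(y).$$
The base-stock policy $S=(S_1,\dots,S_T)$ orders up to $y_t=\operatorname{med}(x_t,S_t,x_t+B_t)$, where $\operatorname{med}$ is the median.

The following facts are standard and follow by backward induction. The functions $U_t$ and $V_t$ are convex. Their right derivatives $u_t$ and $v_t$ are bounded in absolute value by $\kappa(T-t+1)$ and satisfy
$$u_t(y)=\mathbb E\,[c_t'(y-D_t)+v_{t+1}(y-D_t)],\qquad v_t(x)=\operatorname{med}\big(u_t(x),0,u_t(x+B_t)\big).\tag{1}$$
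Here $c_t'$ is the right derivative and $u_t(\infty)$ is a limit. The levels $S_t^\star=\min\{y:u_t(y)\ge0\}$ define an optimal policy, whose trajectory we denote by $(x_t^\star,a_t^\star,y_t^\star)$.

**Miscellaneous.** Let $M=\kappa T$ and $\iota=c_0\log(2M/(\varepsilon\delta))$, where $c_0$ is a sufficiently large absolute constant. The symbols $C,c$ denote positive absolute constants that may change from line to line. In the algorithms, $C$ is sufficiently large and sample sizes are rounded up. The notation $\tilde O$ hides powers of $\iota$.

### 2.1 Black-box learning

The learner knows everything except the laws $P_t$. A query names a period $t$ and returns a fresh sample from $P_t$. The choice of period may depend on earlier answers. An algorithm is *nonadaptive* if the number of queries to each period is fixed in advance.

For $\varepsilon,\delta\in(0,1)$, an algorithm is **$(\varepsilon,\delta)$-correct** if, for all demand laws, its output satisfies $J(\hat\pi)\le(1+\varepsilon)J^\star$ with probability at least $1-\delta$. We count the total number of queries over all periods.

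## 3 Sharp uncapacitated learning via stopped rollouts

We choose the base-stock levels backward in time. Suppose $S_{t+1},\dots,S_T\ge0$ have been chosen.

A *rollout* from $(t,y)$ starts with inventory $y$. For $s=t,t+1,\dots$, it subtracts a fresh sample of $D_s$ and adds $c_s'(\text{inventory})$ to its *return*. It stops when the inventory falls below $S_{s+1}$ or when $s=T$. The expected return is the marginal cost of one more unit in period $t$, so we search for a level where it is nearly zero.

Two observations make this search cheap.

1. **Long rollouts certify a positive marginal cost.** Every term of a return except the last is at least $1$. A test can therefore stop as soon as its average rollout length exceeds $\kappa+2$.

2. **Few periods can have long rollouts.** A rollout is unlikely to survive many later periods whose demands have the same scale as $D_t$. A coarse first stage identifies the logarithmically many scales that matter. The effective horizons $L_t$ then sum to $\tilde O(T)$.

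> **Algorithm 1: Backward bisection with stopped rollouts**
>
> 1. Draw $CM\iota$ samples of each period. Let $\underline q_t$ and $\bar q_t$ be the empirical quantiles at levels $1/(8M)$ and $1-1/(4\kappa)$. Put $\ell=\max_t(\bar q_t-\underline q_t)$. If $\ell=0$, return $S=\bar q$.
> 2. Set $\eta=\varepsilon/8$, $\rho=\varepsilon\ell/(32M^2T)$, $\Gamma=64M^2\ell/\varepsilon^2$ and $k=2\lceil C\kappa\iota\rceil$.
> 3. Call $t$ *active* if $\bar q_t-\underline q_t>\rho$. Give each active $t$ the class $\lfloor\log_2\min\{\bar q_t,\Gamma\}\rfloor$. Define $L_t$ so that $t+L_t-1$ is the $k$-th later period of the same class, or $T$ if there is none.
> 4. For $t=T,\dots,1$:
>    - Set $\mathrm{lo}=\underline q_t$ and $\mathrm{hi}=\bar q_t$.
>    - While $\mathrm{hi}-\mathrm{lo}>\rho$, test the midpoint $y$. Run $n_t=C\kappa^2L_t\iota/\eta^2$ rollouts from $(t,y)$, each cut off after $L_t$ periods. Abort the test once it has used more than $(\kappa+2)n_t$ samples. If it aborts, or if the average return is at least $\eta/2$, set $\mathrm{hi}=y$. Otherwise set $\mathrm{lo}=y$.
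>    - Set $S_t=\mathrm{hi}$.
> 5. Return $S$.

**Theorem 1 (Uncapacitated upper bound).** *For the uncapacitated problem, Algorithm 1 is $(\varepsilon,\delta)$-correct and draws at most*
$$C\left(\frac{\kappa^4T\iota^4}{\varepsilon^2}+\kappa T^2\iota\right)$$
*samples.*

The proof is in Appendix B. The number of arithmetic operations is also nearly linear in this bound.

## 4 Lower bounds for black-box learning

We next show that Theorem 1 is sharp and that it cannot extend to capacities.

**Theorem 2 (Lower bounds).** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $T\ge32$, $\varepsilon\le\varepsilon_0$, $h_t=b_t=1$ and $x_1=0$. Suppose an $(\varepsilon,1/4)$-correct algorithm draws at most $n$ samples.*

*(a) In the uncapacitated problem, $n\ge c\,(T/\varepsilon^2+T^2)$.*

*(b) For some choice of capacities $B_t\in\{0,1\}$, $n\ge c\,T^{3/2}/\varepsilon^2$.*

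*(c) In the uncapacitated problem, if the algorithm is nonadaptive, then $n\ge c\,T^2/\varepsilon^2$.*

The proof is in Appendix C. Part (c) is an elementary baseline. It shows that our rates cannot come from a better analysis of the algorithms in [1, 2].

**Proof intuition; where $T^{3/2}$ comes from.** Consider a shock of probability about $1/T$ that leaves a shortage for about $T$ periods. Deciding whether to hold one unit against it takes order $T/\varepsilon^2$ samples.

To place $k$ such decisions in sequence, we need a unit of spare capacity for each. This spare capacity also repairs earlier shocks. A shock must therefore have size about $k$ to leave a lasting shortage, and it then costs about $k^2+T$. The decisions affect a constant fraction of the optimal cost as long as $k\lesssim\sqrt T$. Taking $k\approx\sqrt T$ gives the bound.

## 5 Capacitated learning via weighted sample average approximation

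With capacities, a rollout can collect both positive and negative terms for a long time, so the stopping rule of Section 3 fails. We use sample average approximation (SAA) instead. SAA replaces each $P_t$ by an empirical law $\hat P_t$ and returns the optimal levels $\hat S$ of the resulting problem. Our algorithm samples a period more heavily when plausible policies can be far apart in that period.

> **Algorithm 2: Weighted SAA**
>
> 1. Draw $N_0=CM^2T^2\iota$ samples of each period, and let $u_t^0$ be the derivatives (1) of the empirical problem. Put $S_t^\pm=\min\{y:u_t^0(y)\ge\pm1/6\}$ and $\ell=\max_t(S_t^+-S_t^-)$. If $\ell=0$, return $S^+$.
> 2. For $t\le s$, consider two paths driven by the same demands. One starts at $y_t=S_t^+$ and follows $S^+$. The other starts at $y_t=S_t^-$ and follows $S^-$. Let $G_{t,s}\in[0,\ell]$ be the difference of their levels in period $s$, and let $\hat G_{t,s}$ be its average over $N_0$ fresh demand sequences. Put
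> $$m_s=\ell/T+\max_{t\le s}\hat G_{t,s},\qquad m=\sum_s m_s.$$
> 3. Let $K=C\kappa^{5/2}T^{3/2}\iota^{13}/\varepsilon^2$. Draw $N_t=N_0+K/T+Km_t/m$ fresh samples of period $t$. Return the SAA levels $\hat S$ for these samples.

**Theorem 3 (Capacitated upper bound).** *For arbitrary capacities, Algorithm 2 is $(\varepsilon,\delta)$-correct and draws at most*
$$C\left(\frac{\kappa^{5/2}T^{3/2}\iota^{13}}{\varepsilon^2}+\kappa^2T^5\iota\right)$$
*samples.*

The proof is in Appendix D. The theorem concerns samples only, since solving the empirical problem exactly is #P-hard [2].

**Why the obstruction in Section 4 is the only one.** The estimation errors of different periods partly cancel while the learned policy stays on one side of the optimal policy. The total error is therefore governed by a product of two quantities: the variance of the marginal costs, and the number of times the two policies separate.

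These quantities cannot both be large. Suppose a state with a large marginal cost is expensive. Then the optimal policy rarely approaches it, so it contributes little variance. Suppose instead that it is cheap. Then, for a long time, ordering nothing or ordering at capacity can track demand closely, which leaves low-cost policies few opportunities to separate. Balancing the two cases gives the factor $\sqrt T$.

## 6 Conclusion & discussions

Up to logarithms and for constant cost ratios, black-box inventory control has sample complexity $T/\varepsilon^2+T^2$ without capacities, and leading term $T^{3/2}/\varepsilon^2$ with them. Several questions remain. The additive term with capacities lies between $T^2$ and $T^5$. We have not optimized the dependence on $\kappa$. It would also be useful to attain the capacitated rate in polynomial time, and to treat lead times and fixed ordering costs.

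## A Technical tools

Besides Hoeffding's inequality, we use three standard bounds.

- **Chernoff.** Let $\bar X$ be the average of $n$ independent variables in $[0,R]$, and let $0<a\le\nu$. If $\mathbb E\bar X\le\nu$, then $\Pr(\bar X\ge\nu+a)\le e^{-na^2/(3R\nu)}$. If $\mathbb E\bar X\ge\nu$, the same bound holds for $\Pr(\bar X\le\nu-a)$.
- **Bernstein.** Consider a sum of independent centered variables bounded by $R$, with total variance $\sigma^2$. With probability at least $1-2e^{-\iota}$, its absolute value is at most $\sqrt{2\iota\sigma^2}+2R\iota/3$.
- **DKW [13].** With probability at least $1-2e^{-\iota}$, the empirical distribution function of $n$ samples is uniformly within $\sqrt{\iota/(2n)}$ of the true one.

**Lemma A.1 (Adaptive Assouad bound).** *Let $\theta$ be uniform on $\{\pm1\}^k$. Suppose the law of source $i$ depends only on $\theta_i$, and both KL divergences between its two possible laws are at most $d$. Suppose a procedure draws at most $n$ samples adaptively from these sources and estimates $\theta$ with at most $k/3$ wrong coordinates in expectation. Then $n\ge2k/(9d)$.*

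*Proof.* Let $N_i$ count the samples of source $i$. Compare $\theta$ with the vector obtained by flipping its $i$-th coordinate. Pinsker's inequality, the divergence decomposition [14, Lemma 15.1] and Jensen's inequality give
$$\Pr(\hat\theta_i\ne\theta_i)\ge\tfrac12-\tfrac12\sqrt{d\,\mathbb EN_i/2}.$$
Summing over $i$ gives $k/3\ge\frac k2\big(1-\sqrt{dn/(2k)}\big)$. ∎

## B Proof of Theorem 1

Let $U_t^S$ and $V_t^S$ be the value functions of the base-stock policy $S$, so that $V_t^S(x)=U_t^S(\max\{x,S_t\})$. With $S_{T+1}=\infty$, the right derivative of $U_t^S$ satisfies
$$u_t^S(y)=\mathbb E\big[c_t'(y-D_t)+u_{t+1}^S(y-D_t)\mathbf 1\{y-D_t\ge S_{t+1}\}\big].\tag{2}$$
Unrolling (2) shows that $u_t^S(y)$ is the expected return of an uncut rollout.

### B.1 Some lemmas

**Lemma B.1 (Quantiles).** *With probability at least $1-\delta/2$, for all $t$,*
$$\Pr(D_t<\underline q_t)\le\tfrac1{4M},\quad \Pr(D_t\le\underline q_t)\ge\tfrac1{16M},\quad \Pr(D_t>\bar q_t)\le\tfrac1{2\kappa},\quad \Pr(D_t\ge\bar q_t)\ge\tfrac1{8\kappa}.$$

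*Proof.* Write the samples as $F^{-1}(\xi_i)$, where $F$ is the distribution function of $D_t$ and the $\xi_i$ are uniform. By Chernoff's bound, the two relevant uniform order statistics lie in $[\frac1{16M},\frac1{4M}]$ and $[1-\frac1{2\kappa},1-\frac1{8\kappa}]$, except with probability $4e^{-\iota}$. Now use $\Pr(D_t<F^{-1}(\xi))\le\xi\le\Pr(D_t\le F^{-1}(\xi))$ and a union bound. ∎

We condition on this event. For $p<q$ and every $y$,
$$|y-D_t|\ge(y-p)_+\mathbf 1\{D_t\le p\}+(q-y)_+\mathbf 1\{D_t\ge q\}.$$
Since $y_t^\star$ is independent of $D_t$, it follows that
$$J^\star\ge(q-p)\min\{\Pr(D_t\le p),\Pr(D_t\ge q)\}.\tag{3}$$
In particular, $J^\star\ge\ell/(16M)$.

**Lemma B.2 (Monotonicity).** *Suppose $S_s\ge0$ and $u_s^S(S_s)\ge0$ for all $s>t$. Then $u_t^S$ is nondecreasing, and $u_t^S(y)\ge\mathbb Ec_t'(y-D_t)$ for all $y$. Moreover, $u_t^S(\bar q_t)\ge0$, and $u_t^S(y)<0$ for $y<\underline q_t$.*

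*Proof.* By backward induction, $u_{t+1}^S(x)\mathbf 1\{x\ge S_{t+1}\}$ is nonnegative and nondecreasing. The first two claims follow from (2). Next,
$$\mathbb Ec_t'(\bar q_t-D_t)\ge\big(1-\tfrac1{2\kappa}\big)-\kappa\cdot\tfrac1{2\kappa}\ge0.$$
Finally, the integrand in (2) is at most $M$, and it is at most $-1$ when $D_t>y$. Thus $u_t^S(y)\le\frac14-\frac34$ for $y<\underline q_t$. ∎

Applying the lemma inductively to $S^\star$ gives $S_t^\star\in[\underline q_t,\bar q_t]$. The output levels lie in the same intervals. The two trajectories therefore stay within $\ell$ of each other, and $J(S)-J^\star\le M\ell$. This proves correctness when $J^\star\ge M\ell/\varepsilon$. For the rest of the correctness proof, assume
$$J^\star<M\ell/\varepsilon.\tag{4}$$

**Lemma B.3 (Effective horizons).** *Let $t$ be active, let $y\le\bar q_t$, and let the later levels be nonnegative. Cutting a rollout off after $L_t$ periods changes its mean by at most $\eta/4$.*

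*Proof.* Nothing changes if $t+L_t-1=T$, so suppose otherwise. By (4), $J^\star/\Gamma\le\eta/(8M)<1/(8\kappa)$. Applying (3) with $p=\bar q_t-\Gamma$ and $q=\bar q_t$ gives
$$\Pr(D_t\le\bar q_t-\Gamma)\le\eta/(8M).$$
Outside this event, $y-D_t\le\min\{\bar q_t,\Gamma\}$.

Each of the next $k$ periods in the same class independently has demand greater than $\frac12\min\{\bar q_t,\Gamma\}$ with probability at least $1/(8\kappa)$. Two such demands make the inventory negative and stop the rollout. The probability of fewer than two is at most $2e^{-k/(16\kappa)}\le\eta/(8M)$.

The cutoff therefore matters with probability at most $\eta/(4M)$. When it does, it changes the return by at most $M$. ∎

**Lemma B.4 (Tests).** *With probability at least $1-\delta/2$, every test that sets $\mathrm{hi}=y$ has $u_t^S(y)\ge0$, and every test that sets $\mathrm{lo}=y$ has $u_t^S(y)\le\eta$.*

*Proof.* A rollout of length $\tau$ has return at least $\tau-1-\kappa$. If a test aborts, completing its rollouts would have given an average return above $1$. Aborting therefore never changes the decision.

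The return plus $\kappa$ lies in $[0,2\kappa L_t]$. By Lemma B.3, its mean is at most $\kappa+\eta/4$ if $u_t^S(y)<0$, and at least $\kappa+3\eta/4$ if $u_t^S(y)>\eta$. Each test uses fresh samples. Chernoff's bound with $a=\eta/4$ bounds its conditional error probability by $e^{-\iota}$. There are at most $CT\iota$ tests. ∎

### B.2 Proof of the main theorem

**Correctness.** Assume the event of Lemma B.4, and let $\mathrm{lo}_t$ be the final value of $\mathrm{lo}$ in period $t$. By backward induction and Lemma B.2, each $u_t^S$ is nondecreasing and
$$u_t^S(S_t)\ge0,\qquad u_t^S(y)\le\eta\ \text{ for }y<\mathrm{lo}_t,\qquad S_t-\mathrm{lo}_t\le\rho.$$

Telescoping along the optimal trajectory gives
$$J(S)-J^\star=\sum_t\mathbb E\big[V_t^S(x_t^\star)-U_t^S(y_t^\star)\big].$$
If $y_t^\star\ge S_t$, the bracket is nonpositive, because $U_t^S$ is nondecreasing on $[S_t,\infty)$. Otherwise it equals
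$$\int_{y_t^\star}^{S_t}u_t^S(y)\,dy\le M\rho+\eta(\mathrm{lo}_t-y_t^\star)_+.$$

For $y<\mathrm{lo}_t$, put $p=\Pr(D_t>y)$. Lemma B.2 gives $1-p-b_tp\le u_t^S(y)\le\frac12$, so $b_tp\ge\frac14$. Integrating this tail bound yields $\mathbb Ec_t(y-D_t)\ge(\mathrm{lo}_t-y)_+/4$ for every $y$. Hence
$$J(S)-J^\star\le TM\rho+4\eta J^\star\le\varepsilon J^\star,$$
where the last step uses $J^\star\ge\ell/(16M)$.

**Sample count.** For an active period, $\min\{\bar q_t,\Gamma\}\in(\rho,\Gamma]$, so there are $O(\iota)$ classes. Within a class, any period lies in at most $k+1$ of the intervals $[t,t+L_t-1]$. Thus $\sum_tL_t\le C\kappa T\iota^2$.

Each active period uses $O(\iota)$ tests, each costing $O(\kappa^3L_t\iota/\varepsilon^2)$ samples. Adding the $CMT\iota$ samples of Step 1 proves the bound. ∎

## C Proof of Theorem 2

Put $\eta=100\varepsilon$, and take $\varepsilon_0$ small enough that $\eta\le1/2$. Suppose success of the algorithm implies at most $k/9$ wrong coordinates in conditional expectation. Then the overall expectation is at most $\frac34\cdot\frac k9+\frac k4=\frac k3$, so Lemma A.1 applies.

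**Part (a), the term $T/\varepsilon^2$.** Let $D_t\in\{1,2\}$ with $\Pr(D_t=2)=(1+\theta_t\eta)/2$. The function $\mathbb E|y-D_t|$ is minimized at $y=(3+\theta_t)/2$. It is larger by at least $\eta/2$ on the wrong side of $3/2$. The minimizers are jointly feasible because the leftover is at most $1$. In particular, $J^\star\le T/2$.

Run the output policy on one extra demand sequence, and estimate $\theta_t$ by comparing $y_t$ with $3/2$. A successful policy makes at most $2\varepsilon J^\star/\eta\le T/9$ errors in expectation. Lemma A.1 with $d=C\eta^2$ gives $n+T\ge cT/\varepsilon^2$. This suffices when $\varepsilon_0$ is small.

**Part (a), the term $T^2$.** Put $k=\lfloor T/2\rfloor$. In the base instance, $D_t=3^{-t}$ for $t\le k$, and $D_t=0$ afterwards. Here $J^\star=0$, so a successful policy meets each of these demands exactly.

Some $t\le k$ receives at most $n/k$ queries in expectation on the base instance. Modify this period so that $D_t=0$ with probability $p=12/T$. Ordering nothing in period $t$ shows that now $J^\star\le3^{-t}$.

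Consider a policy that succeeds on the base instance. When $D_t=0$, it holds at least $3^{-t}/2$ units for at least $T/2$ periods. Its cost on the modified instance is therefore at least $3\cdot3^{-t}$, so it fails there.

The two executions of the algorithm can be coupled to agree except with probability $pn/k$. Thus $\frac34-pn/k\le\frac14$, which gives $n\ge kT/24$.

**Part (b), construction.** Put $k=\lfloor\sqrt T/2\rfloor$. Let $B_t=1$ for $t\le2k$, and let capacities and demands be zero afterwards. For $i\le k$, set $D_{2i}=1$. Let $D_{2i-1}$ equal $k-i+1$ with probability $p_i$, which we call a *shock*, and zero otherwise. With $n_i=T-2i+2$, choose $p_i$ so that
$$\frac{p_in_i}{1-p_i}=1+\theta_i\eta.$$
Since $3T/4\le n_i\le T$, we have $1/(3T)\le p_i\le2/T$. The two possible laws have KL divergences at most $C\eta^2/T$. Also $q_i:=\prod_{l\le i}(1-p_l)\ge3/4$.

**Part (b), cost after a shock.** Let $\Phi_i(y)$ be the optimal expected cost from period $2i-1$ onward, given the level $y$ and a shock in that period.

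If $y\le1$, then even ordering at capacity leaves the inventory at most $y-1\le0$ in every remaining period. Ordering at capacity is then optimal, and $\Phi_i(y)=\Phi_i(0)-n_iy$. By convexity, this expression is a lower bound for all $y$.

At $y=0$ the cost without further shocks is at most $2k^2+T$. Further shocks add at most $Tk\sum_lp_l\le2k^2$ in expectation. Thus $\Phi_i(0)\le2T$. Keeping the inventory at zero until the first shock shows that $J^\star\le4k$.

**Part (b), reduction to testing.** Fix a policy, and let $z_i$ be its level in period $2i-1$ on the history without shocks. On that history, its inventory after period $2i$ is at least $z_i-1$. Conditioning on the first shock gives
$$J(\pi)\ge\sum_iq_{i-1}p_i\Phi_i(0)+\sum_iq_i\big[\,|z_i|+(z_i-1)_+-(1+\theta_i\eta)z_i\,\big].$$
The bracket is minimized at $z_i=(1+\theta_i)/2$, and it is larger by at least $\eta/2$ on the wrong side of $1/2$.

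One policy attains all these minima with equality. Before any shock it orders $z_i$ and then $1-z_i$, and after a shock it orders at capacity. Estimating $\theta_i$ by comparing $z_i$ with $1/2$ therefore gives
$$J(\pi)-J^\star\ge\tfrac38\eta\cdot\#\{\text{errors}\}.$$
Success implies at most $32\varepsilon k/(3\eta)\le k/9$ errors. Lemma A.1 yields $n\ge ckT/\varepsilon^2$.

**Part (c).** Some $t\le\lfloor T/2\rfloor$ receives at most $n/\lfloor T/2\rfloor$ queries. Set all other demands to zero. Let $D_t=0$ with probability $p$ and $D_t=1$ otherwise, where $p(T-t+1)/(1-p)=1-\theta\eta$.

A policy with $y_t=y\ge0$ costs at least $(1-p)\,[\,|y-1|+(1-\theta\eta)y\,]$, and equality is attainable for $y\in[0,1]$. Thus $J^\star\le1$, and choosing the wrong side of $1/2$ loses at least $\eta/4>\varepsilon$. Success therefore identifies $\theta$. Lemma A.1 with one source and $d=C\eta^2/T$ gives $n/\lfloor T/2\rfloor\ge cT/\varepsilon^2$. ∎

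## D Proof of Theorem 3

The sample count is immediate, so we prove correctness.

In this appendix, $\mathbb E$ averages over a fresh demand sequence while the training samples are held fixed. All policies run on this same sequence. Put $\mathcal F_t=\sigma(D_1,\dots,D_{t-1})$, and write $P_tf$ for the integral of $f$ under $P_t$.

We call $[S_t^-,S_t^+]$ the *window* of period $t$ and denote its length by $\ell_t$. A base-stock policy is *admissible* if all its levels lie in their windows. Hats refer to the empirical problem of Step 3 and to the trajectory of $\hat S$.

### D.1 Some lemmas

**Lemma D.1 (Windows).** *With probability at least $1-\delta/2$, the following hold for all $t\le s$:*

- *the functions $u_t^0-u_t$, $\hat u_t-u_t$ and $\hat v_t-v_t$ are uniformly bounded by $1/12$;*
- *$|\hat G_{t,s}-\mathbb EG_{t,s}|\le\ell/T$.*

*On this event, $S^\star$ and $\hat S$ are admissible, and $|u_t|\le1/4$ on $[S_t^-,S_t^+)$.*

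*Proof.* The function $c_t'+v_{t+1}$ is monotone with values in $[-M,M]$. The median is 1-Lipschitz in the maximum norm. Hence (1) and DKW give
$$\|\hat v_t-v_t\|_\infty\le\|\hat u_t-u_t\|_\infty\le\|\hat v_{t+1}-v_{t+1}\|_\infty+2M\sqrt{\iota/(2N_0)}.$$
Summing over periods proves the first item, and the same argument applies to $u^0$. The second item is Hoeffding's inequality. The consequences follow from the definition of $S^\pm$. ∎

If $\ell=0$, the algorithm returns $S^\star$ on this event. We assume $\ell>0$ from now on. The following lemmas hold on the event of Lemma D.1.

**Lemma D.2 (Sampling weights).**

*(a) We have $\ell\le4J^\star$, and every admissible policy costs at most $2J^\star$.*

*(b) We have $m\le16J^\star\log_2(2T)$.*

*(c) Two admissible trajectories satisfy $\mathbb E|y_s-y_s'|\le m_s$. If both lie in the window at a time $t\le s$, then also $\mathbb E[\,|y_s-y_s'|\mid\mathcal F_t]\le m_s$.*

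*Proof.* (a) Put $j_t=\min U_t-\min U_{t+1}$, with $\min U_{T+1}=0$. Then $\sum_tj_t\le J^\star$.

On $[S_t^-,S_t^+)$ the function $u_t$ increases by at most $1/2$. By (1), this gives $\Pr(S_t^-<D_t<S_t^+)\le1/4$. At the midpoint $y$ of the window we therefore have
$$\min U_{t+1}+3\ell_t/8\le U_t(y)\le\min U_t+\ell_t/8.$$
Thus $0\le\ell_t\le4j_t$, and so $\ell\le4J^\star$.

We will use the following fact. If two points of a window have different projections onto $[x,x+B_t]$, then both projections lie in the window. Consequently, an admissible policy satisfies
$$U_t(y_t)-V_t(x_t)\le\ell_t/4\le j_t.\tag{5}$$
Summing (5) shows that its cost is at most $2J^\star$.

(b) Consider a path that is in the window at time $t$ and follows an admissible policy afterwards. Telescoping and (5) bound its expected cost in periods $t,\dots,s$ by
$$(\min U_t+j_t)+\sum_{r=t+1}^sj_r-\min U_{s+1}=2\sum_{r=t}^sj_r.$$
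Since $|y_r-y_r'|\le c_r(x_{r+1})+c_r(x_{r+1}')$, two such paths satisfy
$$\mathbb E\Big[\sum_{r=t}^s|y_r-y_r'|\ \Big|\ \mathcal F_t\Big]\le4\sum_{r=t}^sj_r.\tag{6}$$

To bound $\mathbb EG_{t,s}$, change the levels from $S^-$ to $S^+$ one block at a time, using the blocks
$$A_L=\{r\in[t,s]:L\le s-r+1<2L\},\qquad L=1,2,4,\dots$$
Each hybrid path starts at its own level for period $t$. Two consecutive hybrid paths can first differ only at a time in $A_L$, and at that time both are in the window. Their distance is nonincreasing over the last $L$ periods up to $s$. By (6), their expected distance in period $s$ is at most
$$\frac4L\sum_{r:\,1\le s-r+1<2L}j_r.$$
This bound does not depend on $t$, and its sum over $s$ is at most $8J^\star$. Summing over $L$ gives $m\le8J^\star\log_2(2T)+2\ell$, which proves (b).

(c) The dynamics are monotone in the state and in the levels. Once both trajectories are in the window at time $t$, they stay between the two paths that define $G_{t,s}$. Also $\mathbb EG_{t,s}\le m_s$. For the unconditional claim, apply this at the first time the trajectories differ. ∎

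Let $[v]_\lambda$ denote $v$ clipped to $[-\lambda,\lambda]$. Define
$$f_\lambda(v)=[v]_{2\lambda}-[v]_\lambda,\qquad \mathbb V_t(y)=\operatorname{Var}\big(f_\lambda(v_{t+1}(y-D_t))\big).$$
Let $Y_t(x)=\operatorname{med}(x,S_t^\star,x+B_t)$ be the optimal order-up-to map.

**Lemma D.3 (Total variance of marginal costs).** *Let $\bar y_t\ge y_t^\star$ be adapted, with $\bar y_t-y_t^\star$ bounded and $\bar y_{t+1}\ge Y_{t+1}(\bar y_t-D_t)$. Then, for every $s$,*
$$\mathbb E\Big[\sum_{t\ge s}\int_{y_t^\star}^{\bar y_t}\mathbb V_t(y)\,dy\ \Big|\ \mathcal F_s\Big]\le4\kappa\lambda\,\mathbb E\Big[\sum_{t\ge s}(\bar y_t-y_t^\star)\ \Big|\ \mathcal F_s\Big].$$
*The corresponding bound holds for the intervals $[\bar y_t,y_t^\star]$ when both inequalities on $\bar y$ are reversed.*

*Proof.* Let $H\ge0$ satisfy $H(0)=0$ and $H'(v)=[v]_{2\lambda}$. This function is convex with 1-Lipschitz derivative, and $f_\lambda$ is a 1-Lipschitz function of $H'$. Hence every bounded random variable $X$ satisfies
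$$\mathbb EH(X)-H(\mathbb EX)\ge\tfrac12\mathbb E\big(H'(X)-H'(\mathbb EX)\big)^2\ge\tfrac12\operatorname{Var}f_\lambda(X).$$
By (1), the mean of $v_{t+1}(y-D_t)$ is within $\kappa$ of $u_t(y)$. Therefore
$$\tfrac12\mathbb V_t(y)\le\mathbb EH(v_{t+1}(y-D_t))-H(u_t(y))+2\kappa\lambda.\tag{7}$$

Put $\Psi_t=\int_{y_t^\star}^{\bar y_t}H(u_t(y))\,dy$ and $\Psi_{T+1}=0$. Where $Y_{t+1}$ is constant, $v_{t+1}$ vanishes. Elsewhere $Y_{t+1}$ has slope one and $v_{t+1}=u_{t+1}\circ Y_{t+1}$. It follows that
$$\int_{y_t^\star}^{\bar y_t}H(v_{t+1}(y-D_t))\,dy=\int_{y_{t+1}^\star}^{Y_{t+1}(\bar y_t-D_t)}H(u_{t+1}(y))\,dy\le\Psi_{t+1}.$$
For $t=T$ the left side is zero. Integrate (7), sum over $t\ge s$, and drop the term $-\Psi_s\le0$. The reversed case is identical. ∎

The next lemma is the source of the exponent $3/2$.

**Lemma D.4 (Cheap states limit separation).** *Let $\lambda\ge\kappa$, $w\ge J^\star$ and $\beta=\lambda/(\kappa\log_2(2T))$. Suppose some $x$ has $|v_s(x)|>\lambda$ and $V_s(x)\le w$. Then there is an interval of periods $A=[s,s+L-1]\subseteq[1,T]$ with $L\ge\beta$ such that, for any two admissible policies and any $\zeta>0$,*
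$$\mathbb E\sum_{r\in A}\min\{|a_r-a_r'|,\zeta\}\le C\iota\,\frac L\beta\big(\zeta+\sqrt{\zeta w}\big).$$

*Proof.* **Finding the interval.** Run the optimal policy from $x_s=x$. Let $\tau$ count the consecutive periods, starting at $s$, in which $v_r(x_r)$ keeps its initial strict sign.

During these periods the order equals a deterministic value $\bar a_r$. If the sign is positive, $\bar a_r=0$. If it is negative, $\bar a_r=B_r<\infty$. In both cases $v_r(x_r)=u_r(y_r)$. Unrolling (1) until the sign is lost gives $\lambda\le\kappa\mathbb E\tau$.

Now $\mathbb E\tau\le\sum_LL\Pr(\tau\ge L)$, where the sum is over powers of two up to $T$. Some $L$ therefore has $\Pr(\tau\ge L)\ge\beta/L$. In particular, $L\ge\beta$ and $s+L-1\le T$.

Put $w'=2wL/\beta$, and let $X_r=\sum_{i=s}^r(\bar a_i-D_i)$ for $r\in A$. Call a subinterval $I\subseteq A$ *flat* if
$$\min_{b\in\mathbb R}\sum_{r\in I}|X_r-b|\le w'.$$
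By Markov's inequality, the cost from $x$ exceeds $w'$ with probability at most $\beta/(2L)$. On $\{\tau\ge L\}$ we have $x_{r+1}=x+X_r$ throughout $A$. Hence
$$\Pr(A\text{ is flat})\ge\frac\beta{2L}\ge\frac1{2T\log_2(2T)}.\tag{8}$$

**Partitioning into flat pieces.** Singletons are flat, and subintervals of flat intervals are flat. Flatness of $[p,q]$ depends only on $D_{p+1},\dots,D_q$.

First cut $A$ greedily from the left into maximal deterministic intervals that are flat with probability at least $1/2$. For each such interval $[p,q]$ other than the last, $[p,q+1]$ is flat with probability less than $1/2$. These events depend on disjoint sets of demands, and flatness of $A$ implies all of them. By (8), there are at most $C\iota$ deterministic intervals.

Next cut each deterministic interval greedily from the left into maximal flat pieces. Whether a piece starts at $p$ is determined by the demands up to $D_p$. Given these demands, the piece is the last one with probability at least $1/2$. The total number $\nu$ of pieces in $A$ therefore satisfies $\mathbb E\nu\le C\iota$.

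**Orders within a flat piece.** Now consider the trajectory of any admissible policy from $x_1$. Let $C_I$ be its realized cost in a flat piece $I$.

The sequence $q_r=X_r-x_{r+1}-b$ has increments $\bar a_r-a_r$, which all have the same sign. For a suitable $b$, we have $\sum_{r\in I}|q_r|\le w'+C_I$.

Fix $\theta>0$. By monotonicity, the increments with both endpoints in $[-\theta,\theta]$ have total size at most $2\theta$. At most $2(w'+C_I)/\theta$ increments within $I$ have an endpoint outside this range. Optimizing $\theta$ and adding the first period of $I$ gives
$$\sum_{r\in I}\min\{|\bar a_r-a_r|,\zeta\}\le\zeta+4\sqrt{\zeta(w'+C_I)}.$$

Sum over the pieces. By Lemma D.2(a), $\mathbb E\sum_IC_I\le2J^\star\le w'$. Cauchy–Schwarz then gives
$$\mathbb E\sum_{r\in A}\min\{|\bar a_r-a_r|,\zeta\}\le C\iota\big(\zeta+\sqrt{\zeta w'}\big).$$
Apply this to both policies, and use the triangle inequality and $L/\beta\ge1$. ∎

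### D.2 Proof of the main theorem

We condition on Steps 1 and 2 of the algorithm. Put $\Delta_t=\hat y_t-y_t^\star$, and let $y_t^\pm$ be the trajectories of $S^\pm$ from $x_1$. Both $\hat y_t$ and $y_t^\star$ lie in $[y_t^-,y_t^+]$, an interval of length at most $\ell$.

**Step 1: Error decomposition.** Let $\mathcal E_t(y)=(P_t-\hat P_t)(c_t+\hat V_{t+1})(y-\cdot)$. For every base-stock policy, telescoping gives
$$J(S)=\hat V_1(x_1)+\sum_t\mathbb E[\hat U_t(y_t)-\hat V_t(x_t)]+\sum_t\mathbb E\,\mathcal E_t(y_t).$$
The middle sum is zero for $\hat S$ and nonnegative for $S^\star$. Writing $\hat g_t=c_t'+\hat v_{t+1}$, we obtain $J(\hat S)-J^\star\le E_++E_-$, where
$$E_\pm=\pm\int_0^\ell\mathbb E\sum_t\mathbf 1\{\pm\Delta_t>z\}\,(P_t-\hat P_t)\hat g_t(y_t^\star\pm z-\cdot)\,dz.$$
We will show that $E_+\le\varepsilon J^\star/2$.

Divide the range of $z$ into bands $(\zeta,2\zeta]$ with $\zeta=\ell/2,\ell/4,\dots$. Stop at the first $\zeta\le\varepsilon\ell/(128MT)$. There are $O(\iota)$ bands. Since $|\hat g_t|\le M$ and $\ell\le4J^\star$, the values of $z$ below the last band contribute at most $\varepsilon J^\star/16$.

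On the bands, use the decomposition
$$\hat g_t=r_t+\sum_\lambda f_\lambda(v_{t+1}),\qquad r_t=c_t'+[v_{t+1}]_\kappa+(\hat v_{t+1}-v_{t+1}),$$
where $\lambda$ ranges over the numbers $\kappa,2\kappa,4\kappa,\dots$ below $M$. The remainder $r_t$ is independent of $\hat P_t$, and Lemma D.1 gives $\|r_t\|_\infty\le3\kappa$.

**Step 2: Grouping the periods.** Fix $\lambda$. Assign to period $t$ the smallest $w\in\{J^\star,2J^\star,4J^\star,\dots\}$ for which at least one of the following holds:

- $w\ge4M^2J^\star$;
- some $x$ has $|v_{t+1}(x)|>\lambda$ and $V_{t+1}(x)\le w$.

A *group* $\mathcal T$ consists of the periods with a given $w$ and with $m_t\in[\mu,2\mu)$ for a given power of two $\mu$. Since $m_t\in[\ell/T,2\ell]$, there are $O(\iota^3)$ nonempty groups over all $\lambda$. They do not depend on the final sample.

In Steps 3–5 we fix a group and a band $(\zeta,2\zeta]$.

**Step 3: Counting runs.** A *run* at level $z$ is a maximal sequence of consecutive elements of $\mathcal T$ on which $\Delta_t>z$. Let $R(z)$ count the runs. We claim that
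$$\mathcal R:=\int_\zeta^{2\zeta}\mathbb ER(z)\,dz\le C\kappa\iota^2\mu\,\frac T\lambda\Big(1+\sqrt{w/\zeta}\Big).\tag{9}$$

If $w\ge4M^2J^\star$, then $\sqrt{w/\zeta}\ge M\ge\lambda$. In this case (9) follows from $\mathcal R\le\sum_{t\in\mathcal T}\mathbb E|\Delta_t|\le2\mu T$.

Otherwise, cover $\{t+1:t\in\mathcal T\}$ by repeatedly applying Lemma D.4 at the smallest uncovered element. The resulting intervals are disjoint, so there are at most $T/\beta$ of them. Let $\mathrm{Up}(z)$ count the periods $r$ in these intervals with $\Delta_{r-1}\le z<\Delta_r$. Since $\Delta_r-\Delta_{r-1}=\hat a_r-a_r^\star$, Lemma D.4 gives
$$\int_\zeta^{2\zeta}\mathbb E\,\mathrm{Up}(z)\,dz\le C\iota\,\frac T\beta\big(\zeta+\sqrt{\zeta w}\big).\tag{10}$$

Now fix $t'\in\mathcal T$. If $t'+1$ begins a covering interval, then a run starts at $t'$ with probability at most $2\mu/z$, by Lemma D.2(c) and Markov's inequality.

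Otherwise, let $t$ be the predecessor of $t'$ in $\mathcal T$. The periods $t+1,\dots,t'$ lie in one covering interval, and a run can start at $t'$ only if one of them is an upcrossing. At the first such period $r$, we have $\hat a_r>a_r^\star$. Hence $\hat a_r>0$ and $a_r^\star<B_r$, which gives
$$S_r^\star\le y_r^\star<\hat y_r\le\hat S_r.$$
Both trajectories are therefore in the window. By Lemma D.2(c), the conditional probability that $\Delta_{t'}>z$ is at most $2\mu/z$.

Combining the two cases gives
$$\mathbb ER(z)\le\frac{2\mu}z\Big(\frac T\beta+\mathbb E\,\mathrm{Up}(z)\Big).$$
Integrating and using (10) proves (9).

**Step 4: Bounding the variance.** Define
$$\mathcal Q=\int_\zeta^{2\zeta}\mathbb E\sum_{t\in\mathcal T}\mathbf 1\{y_t^+-y_t^\star>z\}\,\mathbb V_t(y_t^\star+z)\,dz.$$
Lemma D.3 with $\bar y=y^+$, together with Lemma D.2(c), gives
$$\mathcal Q\le4\kappa\lambda m.\tag{11}$$

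When $w\ge8M\zeta$, we have a second bound. Let $\sigma$ be the first $t\le T$ with $V_t(x_t^\star)\ge w/4$, and put $\sigma=\infty$ if there is none. The process $V_t(x_t^\star)$ is a nonnegative supermartingale starting at $J^\star$. Hence $\Pr(\sigma\le T)\le4J^\star/w$.

For periods $t\ge\sigma$, apply Lemma D.3 with $\bar y=y^\star+2\zeta$. They contribute at most $8\lambda M\zeta\Pr(\sigma\le T)$ to $\mathcal Q$.

Periods $t<\sigma$ exist only if $w>J^\star$. Consider such a period $t\in\mathcal T$, and suppose $f_\lambda(v_{t+1}(x_{t+1}^\star+z))\ne0$. Minimality of $w$ gives $V_{t+1}(x_{t+1}^\star+z)>w/2$. Since $V_{t+1}$ is $M$-Lipschitz and $z\le2\zeta$, this forces $\sigma=t+1$. Bounding each variance by a second moment, these periods contribute at most $\lambda^2\zeta\Pr(\sigma\le T)$. Thus
$$\mathcal Q\le36\lambda M\zeta J^\star/w\qquad\text{if }w\ge8M\zeta.\tag{12}$$

Multiply (9) by (11) when $w<8M\zeta$, and by (12) otherwise. Since $m\le C\iota J^\star$, both cases give
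$$\mathcal R\mathcal Q\le C\kappa^2\iota^3\mu\,T\sqrt M\,J^\star.\tag{13}$$

**Step 5: Cancellation within runs.** Fix $z$. For $t\in\mathcal T$, let $F_t(d)=f_\lambda(v_{t+1}(y_t^\star+z-d))$, and define
$$\phi_t(d)=\mathbf 1\{y_t^+-y_t^\star>z\}\,\big(P_tF_t-F_t(d)\big),\qquad \phi_{t\mid p}=\mathbb E[\phi_t\mid\mathcal F_p].$$
These are centered elements of $L^2(P_t)$ that do not depend on the final sample. We write $\|\cdot\|$ for the norm of that space. The function $\phi_t$ is $\mathcal F_t$-measurable.

Put $W_p=\sum_{t\in\mathcal T,\,t\ge p}\hat P_t\phi_{t\mid p}$. Represent a run by the pair $(p,q)$, where $p$ is its first element and $q$ is the first element of $\mathcal T\cup\{T+1\}$ after the run. Write $\mathbf 1\{\Delta_t>z\}$ as the sum of its increments along $\mathcal T$, and condition at the time of each increment. This gives
$$\mathbb E\sum_{t\in\mathcal T}\mathbf 1\{\Delta_t>z\}(P_t-\hat P_t)F_t=\mathbb E\sum_{\text{runs }(p,q)}(W_p-W_q).\tag{14}$$

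For $p<q$, we have $W_p-W_q=\sum_{t\in\mathcal T}\hat P_t\psi_{t,p,q}$, where
$$\psi_{t,p,q}=\phi_{t\mid p}-\phi_{t\mid q}+\mathbf 1\{p\le t<q\}\phi_t,\qquad|\psi_{t,p,q}|\le4M.$$
With the training samples fixed, the endpoints of successive runs are increasing stopping times. Increments of the martingale $(\phi_{t\mid p})_p$ between these times are orthogonal. Also, at most one run contains $t$. Hence
$$\mathbb E\sum_{\text{runs }(p,q)}\|\psi_{t,p,q}\|^2\le4\,\mathbb E\|\phi_t\|^2.\tag{15}$$
By definition, $\int_\zeta^{2\zeta}\sum_{t\in\mathcal T}\mathbb E\|\phi_t\|^2\,dz=\mathcal Q$.

**Step 6: Concentration.** Let $N_{\min}=\min_tN_t$. Call a pair consisting of a demand sequence and a level $z\in(0,\ell]$ *regular* if, for all periods $t$, all groups and all $1\le p<q\le T+1$,
$$|(P_t-\hat P_t)r_t(y_t^\star+z-\cdot)|\le\|r_t\|_\infty\sqrt{2\iota/N_t},\tag{16}$$
$$|W_p-W_q|\le\Big(2\iota\sum_{t\in\mathcal T}\|\psi_{t,p,q}\|^2/N_t\Big)^{1/2}+3M\iota/N_{\min}.\tag{17}$$

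For a fixed pair, (16) is Hoeffding's inequality conditional on the samples of later periods, and (17) is Bernstein's inequality. A fixed pair is therefore irregular with probability at most $C\iota^3T^2e^{-\iota}$ over the final sample.

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/4$ the irregular pairs have measure at most $C\iota^3T^2e^{-\iota}\ell/\delta$. After substituting (14), the total integrand at any pair is at most $C\iota^3MT^2$ in absolute value. For large $c_0$, the irregular pairs thus contribute at most $\varepsilon J^\star/16$.

**Step 7: Summing the errors.** Three contributions from the regular pairs remain.

First, $N_t\ge K/T$ and $\sum_t\mathbb E|\Delta_t|\le m$. The terms (16) therefore contribute at most
$$3\kappa m\sqrt{2\iota T/K}\le\varepsilon J^\star/8.$$

Second, for each $\lambda$, the quantities $\mathcal R$ sum to at most $m$ over all groups and bands. The last term of (17) therefore contributes at most $C\iota^2Mm/N_{\min}$. Since $N_{\min}\ge2\sqrt{N_0K/T}$, this is at most $\varepsilon J^\star/8$.

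Third, consider the square-root term of (17). Within a group, $N_t\ge K\mu/m$. By Cauchy–Schwarz, (15) and (13), one group and one band contribute at most
$$\Big(\frac{8\iota m}{K\mu}\,\mathcal R\mathcal Q\Big)^{1/2}\le C\Big(\frac{\kappa^{5/2}T^{3/2}\iota^5}{K}\Big)^{1/2}J^\star.$$
There are $O(\iota^4)$ choices of group and band. By the choice of $K$, their sum is at most $\varepsilon J^\star/8$.

Adding the two contributions of $\varepsilon J^\star/16$ gives $E_+\le\varepsilon J^\star/2$.

The bound on $E_-$ follows from the same steps, with $-\Delta_t$, $y_t^\star-z$ and $y_t^\star-y_t^-$ in place of $\Delta_t$, $y_t^\star+z$ and $y_t^+-y_t^\star$. It uses the reversed form of Lemma D.3, and in Step 3 a crossing gives $\hat S_r\le\hat y_r<y_r^\star\le S_r^\star$.

The total failure probability is at most $\delta/2+2\cdot\delta/4=\delta$. Outside this event, $J(\hat S)\le(1+\varepsilon)J^\star$. ∎
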